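# Optimal Intervention Targets for Active Learning of Causal Models With Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional independences leave part of a causal structure undetermined, and interventions are needed to resolve the rest. Without hidden confounders, the worst-case number of interventions is $\lceil\log_2\omega\rceil$, where $\omega$ is the size of the largest undirected clique of the essential graph. This was conjectured by Eberhardt (2008) and proved by Hauser and Bühlmann (2014). We extend their theorem to models in which any number of hidden confounders may act on a prescribed set $S$ of variables; their result is the case $S=\emptyset$.

We consider two learning goals. The first is to resolve the undirected edges of the partial ancestral graph (PAG). For every PAG and every $S$, we determine the necessary number of interventions up to one, and exactly if $S$ is empty or contains all variables. The second goal is to learn all ancestral relations. Under unrestricted confounding, $\lceil\log_2\binom{\eta+1}{2}\rceil+1$ targets, computable in polynomial time, suffice whenever the skeleton of the PAG has clique number $\eta$. For every $\eta$, there is a PAG on which every adaptive strategy needs $\lceil\log_2\binom{\eta+1}{2}\rceil$ targets, even if there is at most one hidden confounder.

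**Keywords:** Active learning, causal inference, hidden variables, partial ancestral graph, interventions

## 1 Introduction

A causal graph records which variables of a system influence which others. Observational data generally determine it only up to Markov equivalence, so an experimenter has to intervene, that is, to randomize some of the variables. The task becomes harder when common causes may be unmeasured. If randomizing $X$ leaves $Y$ unchanged, we can then no longer conclude that their dependence is due to an effect of $Y$ on $X$.

The number of interventions is well understood when hidden confounders are excluded. Eberhardt et al. (2005) gave a logarithmic bound in the number $p$ of variables. Eberhardt (2008) conjectured that, once the Markov equivalence class is known, only its largest undirected clique matters. Hauser and Bühlmann (2014) proved this by coloring the chordal components of the essential graph. Later work treats randomized strategies (Hu et al., 2014), targets of bounded size (Shanmugam et al., 2015) and guarantees relative to the true graph (Choo et al., 2022), again without hidden confounders.

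With hidden confounders, Kocaoglu et al. (2017) learn the ancestral relations from $2\lceil\log_2p\rceil$ interventions. Their method works with any completely separating system. The smallest such systems have about $\log_2p+\frac12\log_2\log_2p$ sets (Hyttinen et al., 2013), and Addanki et al. (2020) study their cost. Hyttinen et al. (2013) also relate designs under background knowledge to graph coloring. Coloring the skeleton, however, is NP-hard, and its chromatic number is not bounded by any function of its clique number. Wang et al. (2022) start from the equivalence class and propose an active learning procedure based on orientation rules.

To our knowledge, no bound in terms of a clique number was known in this setting. We prove such bounds and show that they are sharp. For example, two interventions suffice whenever the skeleton is triangle-free, however many observed and hidden variables there are. In general, the mere possibility of one confounder can asymptotically double the number of interventions, and arbitrarily many confounders cost at most one intervention more than that worst case.

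Section 2 describes the model and the learning goals, and Section 3 collects the graph theory we need. Section 4 contains the results and the algorithm. All proofs are in the appendix.

## 2 Model

We observe variables $X_v$ for $v\in V=[p]$. Their causal structure is a **mixed graph** $D$. It has arrows $a\to b$, which form no directed cycle, and bidirected edges $a\leftrightarrow b$, which stand for hidden confounding. A pair of vertices may carry both. We call $a$ a **parent** of $b$ if $a\to b$, a **spouse** if $a\leftrightarrow b$, and an **ancestor** if there is a directed path from $a$ to $b$.

### 2.1 Causal Calculus

A causal model on $D$ consists of equations $X_v=g_v(X_{\mathrm{pa}(v)},\varepsilon_v)$. Two disjoint groups of errors are independent unless a bidirected edge joins them. There is no selection bias.

An **intervention** with target $I\subseteq V$ replaces the equation of each $v\in I$ by $X_v=U_v$, where the $U_v$ are independent of each other and of the errors. We write $f_I$ for the resulting distribution. The graph $D^{(I)}$ is obtained from $D$ by deleting all edges with an arrowhead in $I$.

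Two vertices are **m-separated** by a set $Z$ if every path between them has a non-collider in $Z$, or a collider that is neither in $Z$ nor an ancestor of a vertex in $Z$. We assume **faithfulness**: for every $I$, the conditional independences of $f_I$ are the m-separations of $D^{(I)}$.

Mixed graphs with the same m-separations are **Markov equivalent**. An equivalence class is represented by its **partial ancestral graph** $P$ (Richardson and Spirtes, 2002; Zhang, 2008). Two vertices are adjacent in $P$ if no set m-separates them. On the edge between $a$ and $b$, the mark at $a$ is

- a tail if $a$ is an ancestor of $b$ in every graph of the class,
- an arrowhead if this holds in no graph of the class,
- a circle otherwise.

Besides $a\to b$ and $a\leftrightarrow b$, a PAG can therefore contain **lines** $a\circ\!\!-\!\!\circ b$ and **half-arrows** $a\circ\!\!\to b$. We write $a\ast\!\!\to b$ for any edge with an arrowhead at $b$.

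Let $P^\circ$ be the undirected graph of the lines. We denote its clique number by $\omega(P)$, and the clique number of the skeleton of $P$ by $\eta(P)$. The same notation applies to induced subgraphs $P[S]$; both numbers are $0$ if $S$ is empty.

### 2.2 Active Learning

We are given $P$ and a set $S\subseteq V$ of variables that may be confounded. Let $\mathbf D(P,S)$ be the set of mixed graphs with PAG $P$ whose bidirected edges have both ends in $S$. We assume that this set is not empty. The choice $S=V$ imposes no restriction.

A **strategy** is a deterministic rule that sees $f_\emptyset$, chooses a target $I_1$, sees $f_{I_1}$, chooses $I_2$, and so on. It must answer correctly for every faithful model whose graph lies in $\mathbf D(P,S)$. We study the smallest worst-case number of interventions for two goals:

- $N^\circ(P,S)$: decide for every line which endpoint, if any, is an ancestor of the other;
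- $N(P,S)$: find all ancestral relations or, equivalently, replace every circle of $P$ by the true mark.

Clearly $N^\circ(P,S)\le N(P,S)$. If $S=\emptyset$, the lines are the undirected edges of the essential graph, and both goals amount to identifying the DAG. The known result reads as follows.

**Theorem 1 (Hauser and Bühlmann, 2014).** $N^\circ(P,\emptyset)=N(P,\emptyset)=\lceil\log_2\omega(P)\rceil$.

They state it for interventional essential graphs, a case which their Lemma 1 reduces to the observational one.

## 3 Graph Theoretic Background

We use the following properties of PAGs. For the first, see also Jaber et al. (2018, Lemma 5).

**Proposition 1 (Zhang, 2008).** *Let $P$ be a PAG.*

*(i) If $a\ast\!\!\to b$, and the edge between $b$ and $c\ne a$ has a circle at $b$, then $a\ast\!\!\to c$.*

*(ii) $P^\circ$ is chordal.*

*(iii) Turn every half-arrow into an arrow, and orient $P^\circ$ as any DAG without v-structures. The result is a mixed graph with PAG $P$ in which no vertex is an ancestor of one of its spouses.*

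*(iv) Let $a$ and $c$ be nonadjacent, and both adjacent to $b$. The statement that $b$ is an ancestor of $a$ or $c$ holds in all graphs with PAG $P$ or in none.*

We call the graphs in (iii) **representatives** of $P$. They can be constructed by lexicographic breadth-first search.

**Proposition 2 (Rose et al., 1976; see Hauser and Bühlmann, 2014, Section 3).** *A chordal graph with clique number $m$ can be properly colored with $m$ colors in linear time. Every ordering of a clique is the beginning of a vertex ordering which orients the graph without v-structures.*

If the chordal graph is connected, the first vertex of such an ordering is an ancestor of all others. Indeed, a shortest path from it cannot contain a collider.

The connected components of $P^\circ$ are the **circle components** of $P$. The next lemma is known (see Jaber et al., 2018); we include its short proof.

**Lemma 1.**

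*(i) Let $T$ be a circle component and $b\in T$. If $a\ast\!\!\to b$, then $a\notin T$ and $a\ast\!\!\to c$ for all $c\in T$. If $a\leftrightarrow b$, then $a\leftrightarrow c$ for all $c\in T$.*

*(ii) The arrows and half-arrows of $P$ induce an acyclic digraph on the circle components.*

Finally, put
$$s(m):=\min\Big\{k\ge0:\binom{k}{\lfloor k/2\rfloor}\ge m\Big\}.$$
Then $s(m)=\log_2m+\frac12\log_2\log_2m+O(1)$ as $m\to\infty$.

**Proposition 3 (Sperner, 1928).** *There are $m$ subsets of $[k]$, none contained in another, if and only if $k\ge s(m)$.*

## 4 Optimal Intervention Targets

Given targets $I_1,\dots,I_k$, the **label** of a vertex $v$ is $\ell(v):=\{i:v\in I_i\}$. An ordered pair $(a,b)$ is **covered** if some target contains $a$ but not $b$, that is, if $\ell(a)\not\subseteq\ell(b)$. This is the ordered pair condition of Hyttinen et al. (2013). The following lemma adapts the transitive closure argument of Kocaoglu et al. (2017) to a known PAG.

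**Lemma 2.** *Suppose that*

*(a) every line with both ends outside $S$ is covered in at least one direction, and*

*(b) $(a,b)$ is covered whenever $a\circ\!\!-\!\!\circ b$ and $a\in S$.*

*Then the outcomes determine the ancestral relations along all lines. They determine all ancestral relations if, in addition,*

*(c) $(a,b)$ is covered whenever $a\circ\!\!\to b$ and $a,b\in S$.*

*Only marginal independence tests are needed.*

We put $\delta_S:=0$ if $S=\emptyset$ or $S=V$, and $\delta_S:=1$ otherwise.

### 4.1 Resolving the Lines

For the first goal, Theorem 1 extends to every individual PAG.

**Theorem 2.** *Let $L:=\max\{\lceil\log_2\omega(P)\rceil,\ s(\omega(P[S]))\}$. Then*
$$L\le N^\circ(P,S)\le L+\delta_S .$$
*In particular, $N^\circ(P,V)=s(\omega(P))$ for every PAG $P$.*

The lower bound $s(\omega(P[S]))$ is forced on one fixed model. It therefore also holds for randomized strategies that never err. This contrasts with the unconfounded case, where $O(\log\log p)$ interventions suffice in expectation (Hu et al., 2014).

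### 4.2 Learning All Ancestral Relations

For the second goal, the circle components can no longer be treated separately, because the half-arrows between them must be covered as well.

Consider walks in $P[S]$ which use only lines and half-arrows, the latter in their forward direction. The **depth** $d(v)$ of $v\in S$ is the largest number of half-arrows on such a walk ending in $v$. It is finite by Lemma 1(ii). Let $S_0,\dots,S_h$ be the sets of vertices of depth $0,\dots,h$, where $h$ is the largest depth, and put $m_j:=\omega(P[S_j])$.

The key observation is that cliques of lines shrink with depth.

**Lemma 3.** $m_j\le\eta(P[S])-j$ *for $j=0,\dots,h$.*

We can thus color $S_j$ with $m_j$ colors and use at most $\binom{\eta(P[S])+1}{2}$ colors in total. It remains to turn the colors into labels.

Let $\kappa(m_0,\dots,m_h)$ be the smallest $k$ for which the sequence $m_0,\dots,m_h$ can be cut into consecutive, possibly empty blocks, numbered $0,\dots,k$, such that block $i$ has sum at most $\binom ki$. This number is found by filling the blocks greedily. We put
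$$g(\eta):=\kappa(\eta,\eta-1,\dots,1),\qquad g(0):=0 .$$

**Lemma 4.** *For $\eta\ge1$,*
$$\Big\lceil\log_2\binom{\eta+1}{2}\Big\rceil\le g(\eta)\le\Big\lceil\log_2\binom{\eta+1}{2}\Big\rceil+1 .$$
*The first inequality is an equality for all but $O(\log^2x)$ of the integers $\eta\le x$.*

**Algorithm 1:** $\mathrm{OptHid}(P,S)$.

1. Compute $S_0,\dots,S_h$, and color each $P^\circ[S_j]$ with $m_j$ colors.
2. Compute $k_1:=\kappa(m_0,\dots,m_h)$ and the corresponding blocks. If $S=\emptyset$, put $k_1:=0$.
3. For each block $i$, assign distinct subsets of $[k_1]$ of size $k_1-i$ to the pairs (depth, color) of that block. Label each $v\in S$ by the subset of its pair.
4. Put $k_2:=\lceil\log_2\omega(P)\rceil$. Color $P^\circ[V\setminus S]$ with at most $\omega(P)$ colors, and label its color classes by distinct subsets of $[k_2]$.
5. Return the targets $I_i:=\{v:i\in\ell(v)\}$ for $1\le i\le\max\{k_1,k_2\}$. If $\delta_S=1$, also return the target $S$.

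As an example, take $S=V$ and the PAG with the line $1\circ\!\!-\!\!\circ2$ and the half-arrows $2\circ\!\!\to4$ and $3\circ\!\!\to4$. Then $(m_0,m_1)=(2,1)$ and $k_1=2$. The vertices $1,2,3,4$ can receive the labels $\{1\},\{2\},\{1\},\emptyset$, which gives the targets $\{1,3\}$ and $\{2\}$.

**Theorem 3.** *Algorithm 1 runs in polynomial time, and its targets determine all ancestral relations. For every $P$ and $S$,*
$$N(P,S)\le\max\big\{\lceil\log_2\omega(P)\rceil,\ g(\eta(P[S]))\big\}+\delta_S .$$

For $S=\emptyset$, Theorems 2 and 3 give back Theorem 1. For $S=V$, the bound is $2\log_2\eta(P)+O(1)$. The factor $2$ cannot be avoided, even by adaptive strategies that use the full interventional distributions.

**Theorem 4.** *For every $\eta\ge1$, there is a DAG whose PAG $P$ satisfies $\omega(P)=\eta(P)=\eta$ and*
$$N(P,V)\ge\Big\lceil\log_2\binom{\eta+1}{2}\Big\rceil .$$
*The bound holds even if the model is known to be linear Gaussian with at most one bidirected edge.*

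On the same PAG, $\lceil\log_2\eta\rceil$ interventions suffice if confounding is excluded. Combining Lemma 4 with Theorems 3 and 4 gives the worst case under unrestricted confounding.

**Corollary 1.** *The maximum of $N(P,V)$ over all PAGs with $\eta(P)=\eta$ is $\lceil\log_2\binom{\eta+1}{2}\rceil$ or one more. It takes the smaller value for all but $O(\log^2x)$ of the integers $\eta\le x$.*

### 4.3 Discussion

Algorithm 1 can use far fewer targets than Theorem 3 allows. For $S=V$, it never uses more than $s(p)$, since $\sum_jm_j\le p$. If moreover $P$ has no half-arrows, it uses $s(\omega(P))$ targets, which is optimal by Theorem 2.

One might hope to replace $\eta(P)$ by the clique number of the edges that carry a circle. One might also hope for a formula for $N(P,V)$ that is valid for each PAG, as in Theorem 2. The next result shows the obstacles to both.

**Proposition 4.**

*(i) $N(P,V)$ is unbounded on the PAGs in which no four vertices are pairwise joined by edges carrying a circle.*

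*(ii) Given a DAG with PAG $P$, it is NP-hard to approximate $N(P,V)$ within any constant factor.*

Our results concern ancestral relations. Recovering every direct effect in the presence of hidden variables is a harder task, for which non-adaptive designs can need $\Omega(p)$ interventions (Addanki et al., 2020). Like Theorem 1, our results also neglect estimation errors.

## 5 Conclusion

We extended the theorem of Hauser and Bühlmann (2014) to causal models with hidden confounders. The number of interventions can still be bounded by a clique number, and suitable targets can still be found by coloring chordal graphs. Under unrestricted confounding, the lines of every PAG need exactly $s(\omega)$ interventions. All ancestral relations need $\lceil\log_2\binom{\eta+1}{2}\rceil$ interventions in the worst case, up to one.

Two gaps of a single intervention remain open: the term $\delta_S$ in Theorem 2, and the exceptional values of $\eta$ in Corollary 1.

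## Appendix A: Proofs

We begin with the statements behind Algorithm 1.

**Proof of Lemma 1.** (i) If $a\ast\!\!\to b\circ\!\!-\!\!\circ c$, then $c\ne a$, and $a\ast\!\!\to c$ by Proposition 1(i). Since $T$ is connected, this propagates to all of $T$. In particular, $a\notin T$.

Suppose that $a\leftrightarrow b\circ\!\!-\!\!\circ c$, but that the edge between $a$ and $c$ is not bidirected. A representative in which $c$ is first in $T$ then contains $a\to c\to b$ and $a\leftrightarrow b$, contradicting Proposition 1(iii). So bidirected edges propagate as well.

(ii) Suppose that a cycle passes through distinct components $T_1,\dots,T_r$, entering $T_i$ at $v_i$ and leaving it at $u_i$. Take a representative in which each $v_i$ is first in $T_i$. Then $v_i$ equals $u_i$ or is an ancestor of it. The representative thus has a directed cycle, a contradiction. ∎

**Proof of Lemma 2.** Let $D\in\mathbf D(P,S)$ be the true graph. We use two facts.

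(F1) *Let $a\in I$ and $b\notin I$. If $a\to b$ is in $D$, then $X_a$ and $X_b$ are dependent under $f_I$. If they are dependent, then $a$ is an ancestor of $b$.*

The first claim is faithfulness. For the second, $D^{(I)}$ has no arrowhead at $a$, so every path from $a$ without a collider is directed.

(F2) *If $a$ and $b$ are adjacent in $P$ and $b\notin S$, then $a\to b$ is in $D$ or $b$ is an ancestor of $a$.*

Suppose not, and condition on $\mathrm{pa}(b)$. Since $b$ has no spouses, a path from $b$ to $a$ begins with a parent or a child of $b$. In the first case it is blocked at that parent. In the second case it contains a collider that is a descendant of $b$, and it is blocked there. So $a$ and $b$ are m-separated, a contradiction.

Let $R$ consist of the following ordered pairs:

- $(a,b)$, if $a\to b$ is in $P$;
- $(a,b)$, if $a\circ\!\!\to b$ is in $P$ and has an endpoint outside $S$;
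- $(a,b)$, if $X_a$ and $X_b$ are dependent under a target that covers $(a,b)$;
- $(b,a)$, if $a\circ\!\!-\!\!\circ b$, $b\notin S$, and $X_a$ and $X_b$ are independent under a target that covers $(a,b)$.

By (F1) and (F2), the first vertex of each pair is an ancestor of the second.

Now let $u\to v$ be an arrow of $D$. In $P$ it appears as a line, as $u\circ\!\!\to v$, or as $u\to v$. If it is a line inside $S$, then $(u,v)\in R$ by (b) and (F1). Any other line is, by (a) or (b), covered in a direction that ends outside $S$. Then $R$ contains $(u,v)$ or $(v,u)$, and acyclicity excludes the latter. By Lemma 1(ii), a directed path of $D$ between two vertices of one circle component uses only lines. The transitive closure of $R$ therefore gives the ancestral relations along all lines.

Under (c), the remaining arrows of $D$ belong to $R$ too. The transitive closure of $R$ is then the whole ancestral relation. ∎

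**Proof of Lemma 3.** Let $C$ be a maximum clique of $P^\circ[S_j]$. Take a walk as in the definition of depth which has $j$ half-arrows and ends in $C$. Let $u_1,\dots,u_j$ be the initial vertices of these half-arrows.

By Lemma 1(ii), the circle component of $u_i$ contains no later vertex of the walk and no vertex of $C$. Each step of the walk has a circle at its initial vertex. Repeated use of Proposition 1(i) thus gives $u_i\ast\!\!\to w$ for every later vertex $w$ of the walk, and then for every $w\in C$. Hence $\{u_1,\dots,u_j\}\cup C$ is a clique of size $j+m_j$ in the skeleton of $P[S]$. ∎

**Proof of Lemma 4.** Put $t:=\binom{\eta+1}{2}$. The blocks have total capacity $2^k$, which gives the lower bound.

If greedy filling fails for some $k$, then less than $t$ has been placed, and each of the $k+1$ blocks has unused capacity at most $\eta-1$. Hence
$$2^k\ge t+(k+1)(\eta-1)\quad\Longrightarrow\quad g(\eta)\le k. \tag{1}$$

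Take $k:=\lceil\log_2t\rceil+1$, so that $2^k\ge2t$. For $\eta\ge18$ we have $k\le\eta/2$. Indeed, $k=9$ for $\eta=18,19$, and from there on, raising $\eta$ by two raises $k$ by at most one. Thus $(k+1)(\eta-1)\le(\eta+2)(\eta-1)/2<t$, and (1) applies.

For $\eta\le17$, we use that $g$ is nondecreasing. We have $g(1)=0$, and $\eta=16,17$ are settled by $g(18)\le9$. In the remaining cases, the sequence for the largest $\eta$ of each range fits into one or two consecutive blocks:

| $\eta$ | $k$ | block sums | capacities |
|---|---|---|---|
| 2 | 3 | 3 | 3 |
| 3 | 4 | 6 | 6 |
| 4–5 | 5 | 9, 6 | 10, 10 |
| 6–7 | 6 | 13, 15 | 15, 20 |
| 8–10 | 7 | 34, 21 | 35, 35 |
| 11–15 | 8 | 54, 66 | 56, 70 |

Finally, suppose that $g(\eta)>k$ for $k=\lceil\log_2t\rceil$. By (1), $t\le2^k<t+(k+1)(\eta-1)$. Raising $\eta$ by $k+1$ raises $t$ by more than $(k+1)\eta$, so each $k$ accounts for at most $k+1$ such values of $\eta$. For $\eta\le x$ we have $k=O(\log x)$, which proves the last claim. ∎

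**Proof of Theorem 3.** The depths are found by a longest path computation in an acyclic digraph, and the colorings by Propositions 1(ii) and 2. So the running time is polynomial. Lowering or deleting entries of a sequence cannot increase $\kappa$. Hence Lemma 3 gives $k_1\le g(\eta(P[S]))$.

We check the conditions of Lemma 2. Step 4 ensures (a), and the target $S$ covers all pairs leading from $S$ to its complement.

Now let $a,b\in S$. If $a\circ\!\!-\!\!\circ b$, the two vertices have equal depth and different colors. If $a\circ\!\!\to b$, then $d(a)<d(b)$. In both cases, step 3 gives $\ell(a)\ne\ell(b)$ and $|\ell(a)|\ge|\ell(b)|$. Therefore $\ell(a)\not\subseteq\ell(b)$, and (b) and (c) hold. ∎

The lower bounds use linear Gaussian models
$$X_v-\sum_{u\in\mathrm{pa}(v)}\Lambda_{vu}X_u=\varepsilon_v,\qquad\varepsilon\sim\mathcal N(0,\Omega),$$
with standard normal $U_v$. Here $\Omega$ is positive definite, and $\Omega_{uv}=0$ for $u\ne v$ unless $u\leftrightarrow v$. The parameters $\theta=(\Lambda,\Omega)$ form an open subset $\Theta(D)$ of a Euclidean space.

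**Proposition 5 (Spirtes et al., 1998).** *A conditional independence holds in the observational distribution of every $\theta\in\Theta(D)$ if and only if the corresponding m-separation holds in $D$.*

This has two consequences. First, graphs that generate the same set of Gaussian observational distributions are Markov equivalent. Second, almost every $\theta$ is faithful. To see this, apply the proposition to each $D^{(I)}$ and note that conditional independences are polynomial conditions; fixing the variances of the $U_v$ only rescales variables.

We also use a **row operation**, in the spirit of the necessity argument of Hyttinen et al. (2012): add $\lambda$ times the equation of $a$ to the equation of $b$. This leaves $f_I$ unchanged unless $I$ covers $(a,b)$. Indeed, if $b\in I$, the modified equation is discarded, and if $a,b\notin I$, the two systems have the same solution.

The graphical part of the next lemma is a special case of the mark changes of Zhang and Spirtes (2005).

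**Lemma 5.** *Let $a\to b$ be an arrow of a DAG $D$ such that $\mathrm{pa}(a)\subseteq\mathrm{pa}(b)$ and there is no other directed path from $a$ to $b$. Let $D'$ arise by replacing this arrow with $a\leftrightarrow b$. Then $D'$ is Markov equivalent to $D$. For almost every $\theta\in\Theta(D)$, every strategy that finds the ancestral relations of all faithful linear Gaussian models on $D$ and $D'$ covers $(a,b)$ when run on $\theta$.*

**Proof.** The row operation with $\lambda=\Lambda_{ba}$ removes $X_a$ from the equation of $b$ and introduces no new parent. The new error of $b$ is $\varepsilon_b+\lambda\varepsilon_a$. We obtain a diffeomorphism $\theta\mapsto\theta'$ from $\Theta(D)$ to $\Theta(D')$, whose inverse recovers $\lambda$ as $\Omega'_{ab}/\Omega'_{aa}$. It preserves $f_\emptyset$, so the graphs are Markov equivalent.

For almost every $\theta$, both $\theta$ and $\theta'$ are faithful. If the run on $\theta$ does not cover $(a,b)$, it is also the run on $\theta'$. But $a$ is an ancestor of $b$ in $D$ and not in $D'$. ∎

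Call a vertex set $C$ of a mixed graph $D$ **homogeneous** if it induces a complete DAG and all its vertices have the same parents and the same spouses outside $C$. Let $A$ be the set of these parents. By acyclicity, no vertex of $A$ is a descendant of a vertex of $C$. Directing the edges inside $C$ along another ordering $\pi$ therefore gives a mixed graph $D_\pi$.

Suppose that $C$ has no spouses. Its equations then describe a general Gaussian linear regression of $X_C$ on $X_A$, with density $\varphi$, say. Factorizing $\varphi$ along $\pi$ defines a diffeomorphism $\theta\mapsto\theta_\pi$ from $\Theta(D)$ to $\Theta(D_\pi)$.

Let $\pi$ list the parts $B_1,\dots,B_r$ of a partition of $C$ one after the other, and let each part be contained in $I$ or disjoint from $I$. The equations of $C$ then contribute the factor
$$\prod_{i:\,B_i\cap I=\emptyset}\varphi\big(x_{B_i}\mid x_A,x_{B_1\cup\dots\cup B_{i-1}}\big) \tag{2}$$
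to the density of $f_I$. So $f_I$ does not depend on the order within the parts. Taking $I=\emptyset$ and $r=1$ shows that $D_\pi$ is Markov equivalent to $D$.

Several disjoint homogeneous sets can be reordered independently; $\pi$ then denotes a tuple of orderings. The next lemma refines the usual adversary for a single clique (Hauser and Bühlmann, 2014; Shanmugam et al., 2015).

**Lemma 6.** *Let $C_1,\dots,C_q$ be disjoint homogeneous sets without spouses, and fix $\theta$. Suppose that a strategy with $k$ interventions determines $\pi$ on each model $\theta_\pi$. Then for every $r\in C_1\times\dots\times C_q$ there is a tuple $\pi(r)$, with $r_i$ first in $C_i$, for which the following holds. Write $\ell_r$ for the labels in the run on $\theta_{\pi(r)}$. If $r\ne r'$, there is an $i$ with*
$$r_i\ne r'_i\quad\text{and}\quad\ell_r(r_i)\ne\ell_{r'}(r'_i).$$

**Proof.** Given $r$, we answer the strategy while maintaining an ordered partition of each $C_i$, initially with one part. When the strategy chooses $I$, we replace each part $B$ by the consecutive parts $B\cap I$ and $B\setminus I$, dropping empty ones. If $r_i\in B$, the new part containing $r_i$ comes first. Otherwise, $B\cap I$ comes first.

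By (2), all $\theta_\pi$ for which $\pi$ refines the current partitions give the same distribution under each target used so far. We answer with this distribution. In the end, all parts are singletons, since otherwise two different tuples $\pi$ would produce the same run. This defines $\pi(r)$.

Suppose that for every $i$ we have $r_i=r'_i$ or $\ell_r(r_i)=\ell_{r'}(r'_i)$. We show by induction that the games for $r$ and $r'$ coincide. If they agree up to some step, the next target $I$ is the same in both. By assumption, $r_i\in I$ if and only if $r'_i\in I$. So the new partitions and the answer are also the same. It follows that $\pi(r)=\pi(r')$, and hence $r=r'$. ∎

**Proof of Theorem 2.** For the upper bound, color $P^\circ[S]$ with $\omega(P[S])$ colors. Label the color classes by subsets of $[s(\omega(P[S]))]$, none contained in another. Treat the other vertices as in step 4 of Algorithm 1, and add the target $S$ if $\delta_S=1$. These $L+\delta_S$ targets satisfy conditions (a) and (b) of Lemma 2.

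For the lower bound, consider a correct strategy with $k$ interventions. Let $C$ be a clique of $P^\circ$, and let $M$ be a representative in which $C$ comes first in its circle component. By Lemma 1(i), $C$ is homogeneous in $M$. By (F2), applied to any member of $\mathbf D(P,S)$, every bidirected edge of $P$ lies inside $S$. Hence $M\in\mathbf D(P,S)$.

*If $C\subseteq S$, then $k\ge s(|C|)$.* Let $D_0$ arise from $M$ by making all edges inside $C$ bidirected. For distinct $a,b\in C$, let $D_{ab}$ be $D_0$ with the additional arrow $a\to b$.

Solving the equations of $C$ for $X_C$ turns a parameter of $M$ into one of $D_0$. Conversely, multiplying the equations of $C$ by a unit triangular matrix that decorrelates their errors turns a parameter of $D_0$ into one of $M$. By homogeneity, neither operation creates new parents or spouses outside $C$, and both preserve $f_\emptyset$. Moreover, the row operation for $(a,b)$ is a diffeomorphism from $\Theta(D_0)\times\mathbb R$ onto $\Theta(D_{ab})$. Thus $D_0$ and all $D_{ab}$ belong to $\mathbf D(P,S)$.

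By Fubini's theorem, there is a faithful $\theta\in\Theta(D_0)$ which, for every pair $(a,b)$, has a faithful image in $\Theta(D_{ab})$. In $D_0$, no vertex of $C$ is an ancestor of another. The run on $\theta$ must therefore cover every ordered pair in $C$. So no label on $C$ is contained in another, and Proposition 3 gives $k\ge s(|C|)$.

*For every $C$, we have $2^k\ge|C|$.* If $C$ has a spouse in $M$, then $C\subseteq S$, and the claim follows from the previous one. Otherwise, choose $\theta\in\Theta(M)$ such that all $\theta_\pi$ are faithful. Lemma 6 with $q=1$ then gives an injection from $C$ into the subsets of $[k]$. ∎

We now prove that the bound of Theorem 3 is sharp. The idea is to build $\eta$ levels which need $\eta,\eta-1,\dots,1$ labels respectively, and to prevent different levels from sharing these labels.

**Proof of Theorem 4.** The case $\eta=1$ is trivial. Fix $\eta\ge2$ and put $t:=\binom{\eta+1}{2}$. Choose $\beta\in(0,\frac12]$ so small that
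$$\rho:=(e/\beta)^\beta(1-1/\eta)^{1/2}<1,$$
and put $\alpha:=\beta/t$. Let $n$ be large. For $j=0,\dots,\eta-1$, **level** $j$ consists of $n$ disjoint **cells** with $\eta-j$ vertices each.

*Step 1: links.* A **link** is a pair $(a,K)$ of a vertex $a$ and a cell $K$ of a later level. We regard it as an edge from the cell of $a$ to $K$ in a multigraph on the cells. We claim that some set of links has the following two properties.

- (L1) Ignoring directions, the multigraph has no cycle of length at most $2\eta$. In particular, it has no parallel edges.
- (L2) For $j<j'$, every set of at least $\alpha n$ vertices of level $j$ has a link to every set of at least $\alpha n$ cells of level $j'$.

We use the deletion method of Erdős (1959). Include each possible link independently with probability $(\ln n)/n$. There are at most $\eta$ possible links between two cells. The expected number of cycles forbidden by (L1) is therefore at most $\sum_{l=2}^{2\eta}(\eta^2\ln n)^l=o(n)$.

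For a pair of sets as in (L2), the number of links is binomial with mean at least $\alpha^2n\ln n$. By Chernoff's bound, for large $n$ it is at most $n$ with probability at most $\exp(-\alpha^2n\ln n/8)$. There are at most $2^{(t+\eta)n}$ such pairs.

So with probability tending to one, there are fewer than $n$ forbidden cycles, and every pair has more than $n$ links. Deleting one link from each forbidden cycle proves the claim.

A directed path of links has fewer than $\eta$ edges. By (L1), there is thus at most one such path from one cell to another.

*Step 2: the DAG.* For a cell $K$, let $A(K)$ be the set of vertices $a$ such that some directed path of links starts with a link at $a$ and ends in $K$. Let $D$ consist of a complete DAG on each cell $K$, together with all arrows from $A(K)$ to $K$. Every cell is homogeneous. Let $P$ be the PAG of $D$.

By the uniqueness of paths, $A(K)$ contains at most one vertex of any cell. Different cells of one level are nonadjacent. A clique whose last level is $j$ therefore has at most $\eta-j$ vertices in that level and at most one in each earlier level. Hence $\eta(P)\le\eta$. A cell of level $0$ can be reordered freely, so it is a clique of lines. This gives $\omega(P)=\eta(P)=\eta$.

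Now let $(a,K')$ be a link with $a\in K$. Consider a reordering $D_\pi$ in which $a$ is first in $K$, and let $b$ be first in $K'$. We claim that the arrow $a\to b$ satisfies the hypotheses of Lemma 5.

First, $\mathrm{pa}(a)=A(K)\subseteq A(K')=\mathrm{pa}(b)$, because a path of links ending in $K$ can be extended by $(a,K')$. Second, a directed path from $a$ to $b$ through a third cell would give a second path of links from $K$ to $K'$. A directed path inside $K\cup K'$ must leave $K$ at $a$, the only vertex of $K\cap A(K')$. It must enter $K'$ at $b$, which has no parent in $K'$. So it is the arrow $a\to b$, as claimed.

Choose $\theta\in\Theta(D)$ such that every $\theta_\pi$ is faithful and satisfies the conclusion of Lemma 5 for all these arrows. This excludes only finitely many null sets.

*Step 3: each level needs many labels.* Suppose that a strategy with $k$ interventions, where $2^k<t$, is correct on all faithful linear Gaussian models with PAG $P$ and at most one bidirected edge. Apply Lemma 6 to the cells. Choose $r=(r_K)_K$ by drawing one vertex from each cell, uniformly and independently. Call a label **frequent** in a level if it equals $\ell_r(r_K)$ for at least $\alpha n$ cells $K$ of that level.

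Suppose that level $j$ has fewer than $\eta-j$ frequent labels. The other labels account for at most $t\alpha n=\beta n$ cells. So there are a set $\mathcal L$ of at most $\eta-j-1$ labels and a set $J$ of at least $(1-\beta)n$ cells of level $j$ with
$$\ell_r(r_K)\in\mathcal L\quad\text{for all }K\in J. \tag{3}$$

Fix $\mathcal L$ and $J$, and condition on the $r_K$ with $K\notin J$. By Lemma 6, the map $(r_K)_{K\in J}\mapsto(\ell_r(r_K))_{K\in J}$ is injective. Hence (3) has probability at most
$$\Big(\frac{\eta-j-1}{\eta-j}\Big)^{|J|}\le(1-1/\eta)^{n/2}.$$

There are $\eta$ choices of $j$, at most $2^t$ choices of $\mathcal L$, and at most $(e/\beta)^{\beta n}$ choices of $J$. The total probability is at most $\eta2^t\rho^n$, which is less than one for large $n$. We can therefore fix $r$ such that every level $j$ has at least $\eta-j$ frequent labels.

*Step 4: the contradiction.* Since $\sum_j(\eta-j)=t>2^k$, some label is frequent in two levels $j<j'$. Apply (L2) to the vertices $r_K$ of level $j$ with this label, and to the cells $K'$ of level $j'$ whose vertex $r_{K'}$ has this label. We obtain a link $(r_K,K')$ with $\ell_r(r_K)=\ell_r(r_{K'})$. The run on $\theta_{\pi(r)}$ thus does not cover $(r_K,r_{K'})$. This contradicts Step 2 and Lemma 5. ∎

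The last proof relies on the following hardness result.

**Proposition 6 (Wrochna and Živný, 2020).** *For every fixed $q\ge4$, it is NP-hard to distinguish graphs with chromatic number at most $q$ from graphs with chromatic number at least $\binom{q}{\lfloor q/2\rfloor}$.*

**Proof of Proposition 4.** Let $F$ be a graph with at least one edge, and orient it acyclically. Let $H$ be its arc digraph: the vertices of $H$ are the arrows of $F$, and its arrows are the pairs $(x,y)\to(y,w)$. Then $H$ is a DAG. No arrow of $H$ has a longer directed path between its endpoints, since this would give a directed cycle through $y$ in $F$. In particular, $H$ is triangle-free.

The chromatic numbers satisfy
$$\log_2\chi(F)\le\chi(H)\le s(\chi(F)) \tag{4}$$
(Harner and Entringer, 1972). For the first inequality, color each vertex of $F$ by the set of colors of its outgoing arrows. For the second, represent the colors of $F$ by sets none of which contains another, and color $(x,y)$ by an element that lies in the set of $x$ but not in that of $y$.

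Write $u<v$ if $H$ has a directed path from $u$ to $v$, and $u\ll v$ if it has one with at least two arrows. We build a DAG $D$ on the vertices of $H$, two vertices $z_1,z_2$, and two further vertices $u',u''$ for each vertex $u$ of $H$. Its arrows are
$$z_1\to u,\qquad z_2\to u,\qquad u\to u'\to u'',\qquad u\to v\ \ (u<v),\qquad u''\to v\ \ (u\ll v).$$

Let $P$ be the PAG of $D$. By Proposition 1(iv) for the triple $(z_1,u,z_2)$, the vertex $u$ is never an ancestor of $z_1$ or $z_2$. Next, apply the same statement in turn to $(z_1,u,u')$, $(u,u',u'')$ and, for $u\ll v$, to $(u',u'',v)$. Together with acyclicity, this shows that $u\to u'$, $u'\to u''$ and $u''\to v$ are arrows of $P$. Hence so is $u\to v$ whenever $u\ll v$.

Circles can therefore occur only at $z_1$, at $z_2$, and on the edges of $H$. Since $z_1$ and $z_2$ are nonadjacent and $H$ is triangle-free, no four vertices are pairwise joined by edges carrying a circle.

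The target $\{z_1,z_2\}$ covers the circles at $z_1$ and $z_2$. A further $s(\chi(H))$ targets cover the edges of $H$ in both directions. By Lemma 2, these targets determine all ancestral relations.

Conversely, every arrow $u\to v$ of $H$ satisfies the hypotheses of Lemma 5 in $D$. The inclusion $\mathrm{pa}(u)\subseteq\mathrm{pa}(v)$ follows from transitivity, and another directed path from $u$ to $v$ would imply $u\ll v$. So for almost every parameter, the labels in the run of a correct strategy properly color $H$. With (4), we obtain
$$\log_2\log_2\chi(F)\le N(P,V)\le s(s(\chi(F)))+1 .$$

Complete graphs $F$ now give (i). For (ii), $D$ is computable from $F$ in polynomial time. In the first case of Proposition 6, $N(P,V)=O(\log\log q)$. In the second, $N(P,V)\ge\log_2q-1$, since $\binom{q}{\lfloor q/2\rfloor}\ge2^{q/2}$. The ratio of the two bounds exceeds any given constant for large $q$. ∎
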